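# Local Exponential Stabilization of Any Number of Bottleneck Shockwaves in the ARZ Traffic Model with Relaxation: *Generically, One Actuator and One Sensor Give Every Decay Rate*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a road with $N$ active point bottlenecks, each holding a queue whose tail is a shock. Traffic obeys the nonlinear Aw–Rascle–Zhang (ARZ) model with relaxation, with analytic pressure $p$ and equilibrium speed $V$ satisfying the usual monotonicity and convexity conditions. The only control is the inflow. Suppose that $V+p$ is not constant. For every $N$ and almost every road, we prove that each $N$-shock steady state can be locally stabilized in the piecewise $H^2$ norm, at any prescribed exponential rate, by a finite-dimensional linear controller that measures only the outflow. If $V+p$ is constant, such controllers need a detector at every bottleneck to reach all rates, and we give an explicit necessary and sufficient condition. Without relaxation, no action at the two ends of the road stabilizes three or more shocks while the bottlenecks stay active.

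## I. INTRODUCTION

Second-order traffic models give the speed an evolution law of its own. The model of Aw and Rascle [1] and Zhang [2], with relaxation, reads

$$
\begin{cases}
\partial_t\rho+\partial_x(\rho v)=0,\\
\partial_t(\rho w)+\partial_x(\rho vw)=\rho\,(V(\rho)-v)/\tau,
\end{cases}
\qquad w=v+p(\rho). \tag{1}
$$

Here $\rho$ is the density, $v$ the speed, $p$ the traffic pressure, $V$ the equilibrium speed and $\tau>0$ the relaxation time. The flow is $q=\rho v$. The tail of a queue is a shock, so holding congestion in place is a problem of shock stabilization.

Bastin, Coron, Hayat and Shang solved this problem locally for the Burgers equation [3] and for hydraulic jumps [4]. Perrollaz [5] treated entropy solutions of convex scalar laws. For traffic, predictor feedback was designed for the first-order model in [6], and matrix inequalities for an ARZ shock with four controls were derived in [7]. A sedimentation interface is stabilized in [8].

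Our starting point is the work of Cao, Diagne, Shang and Yu [9]. For (1) without relaxation, they stabilize one shock at an arbitrary rate. They use three controls and five measurements, four of which are taken at the moving shock.

Each of these works concerns a single front, while the backstepping designs for one or two ARZ segments in [10], [11] concern shock-free flow. A congested corridor, however, usually holds several queues. Waves of the first family cannot cross an active bottleneck, so an interior shock is shielded from both ends of the road. It can be reached and observed only through the quantity $w$ that vehicles carry. This raises the question of how many shocks can be stabilized from the ends of a road.

We show that, with relaxation and for small perturbations, there is in general no limit. There are three main differences from [9].

Firstly, the number $N$ of shocks is arbitrary, while a single ramp meter at the entrance is the only actuator.

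Secondly, nothing is measured at a shock. If $p$ and $V$ satisfy (2) below and $V+p$ is not constant, one flow detector at the exit gives every decay rate on almost every road. The excluded case, which is the calibration used in [10], is solved explicitly and requires $N$ detectors.

Thirdly, relaxation is essential. For the model of [9], a conserved quantity prevents the stabilization of three or more shocks separated by active bottlenecks.

To our knowledge, this is the first boundary stabilization theorem for steady states with several shocks. Several of its tools are known. The shock-fitted coordinates and weighted energies follow [3], [9], [12]. The passage from spectral to nonlinear stability through a damping estimate follows the strategy of [13], [14]. The approximation step in the controller design comes from coprime factorization theory [15]. That a source term can pin a shock is familiar from nozzle flow [16]. The new ingredients are a factorization of the characteristic function of the corridor and a proof that its factors generically have no common zeros.

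Section II formulates the problem and states the results. Section III treats well-posedness. Section IV proves a stabilizability criterion, and Section V verifies it. Section VI gives an example with explicit gains, and Section VII concludes.

## II. PROBLEM STATEMENT

Throughout, $p$ and $V$ are continuous on $[0,\infty)$ and real analytic on $(0,\infty)$, and

$$
p(0)=0,\quad p'>0,\quad (\rho p)''>0,\quad p(\infty)=\infty,\qquad V(0)>0,\quad V'<0. \tag{2}
$$

We write $f(\rho)=\rho V(\rho)$. The characteristic speeds of (1) are $\lambda=v-\rho p'(\rho)$ and $v$.

For fixed $w>0$, the flow $\rho(w-p(\rho))$ is strictly concave in $\rho$. Its maximum $Q(w)$ is the capacity, and $Q'(w)$ is the maximizing density. The speed at capacity is therefore

$$
\hat v(w)=Q(w)/Q'(w)\in(0,w).
$$

Each point of the connected open set

$$
\Omega=\{(q,w):\ w>0,\ 0<q<Q(w)\}
$$

corresponds to two densities $\rho_-(q,w)<\rho_+(q,w)$, both analytic on $\Omega$. The first is free ($0<\lambda<v$) and the second is congested ($\lambda<0<v$).

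Let $0=x_0<x_1<\dots<x_N=L$. At each $x_j$, $j\ge1$, a short narrowing reduces the capacity by a factor $\alpha_j\in(0,1)$. We model it as a point constraint that conserves $\rho$ and $\rho w$; compare [17], where the flow limit is constant. The bottleneck is *active* when traffic is congested just upstream and free just downstream. It then discharges at capacity:

$$
w(t,x_j^+)=w(t,x_j^-),\qquad q(t,x_j^\pm)=\alpha_jQ\big(w(t,x_j^-)\big). \tag{3}
$$

At $x_N$ only the condition on the left trace is imposed.

Each cell $(x_{j-1},x_j)$ contains a shock $\xi_j(t)$, with a free zone on its left and a congested zone on its right. Writing $[\,\cdot\,]$ for the jump from left to right, the Rankine–Hugoniot conditions are

$$
[w]=0,\qquad \dot\xi_j=[q]/[\rho]. \tag{4}
$$

Let $(q^*,w_0)\in\Omega$ be the nominal entering traffic. We call

$$
(q^*,w_0,x_1,\dots,x_N,\alpha_1,\dots,\alpha_N)\in\mathbb R^{2N+2}
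$$

the *road data*. An *$N$-shock steady state* has $q\equiv q^*$, shock positions $\xi_j^*\in(x_{j-1},x_j)$, and a continuous profile $w^*$ with $(q^*,w^*(x))\in\Omega$ on $[0,L]$, such that

$$
\tau q^*\frac{dw^*}{dx}=f(\rho^*)-q^*,\qquad w^*(0)=w_0,\qquad \alpha_jQ(w^*(x_j))=q^*. \tag{5}
$$

Here $\rho^*=\rho_-(q^*,w^*)$ in the free zones and $\rho^*=\rho_+(q^*,w^*)$ in the congested zones.

Flow detectors are placed at the points $x_j$, $j\in J$, where $J\subset\{1,\dots,N\}$ is nonempty. We consider the feedback

$$
q(t,0)=q^*+K\zeta,\qquad w(t,0)=w_0,\qquad
\dot\zeta=A\zeta+\sum_{j\in J}B_j\big(q(t,x_j)-q^*\big), \tag{6}
$$

where $\zeta$ is finite-dimensional and $A,B_j,K$ are real constant matrices. The choice $J=\{N\}$ means that only the outflow is measured.

Extend each smooth piece of the steady state slightly past $\xi_j^*$ by its differential equation. The state $X$ consists of the deviations $(v-v^*,w-w^*)$ on the $2N$ zones, together with $\eta=(\xi-\xi^*,\zeta)$. We denote by $\|X\|_k$ the sum of $|\eta|$ and the $H^k$ norms of these deviations. Initial data are *compatible* if the boundary and interface relations, and their first time derivatives computed from the equations, hold at $t=0$.

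**Definition 1.** The steady state is *locally exponentially stable with decay rate $\gamma$ in $H^2$ norm* if there are $\delta,C>0$ with the following property. Every compatible $X^0$ with $\|X^0\|_2\le\delta$ generates a unique global piecewise $H^2$ solution of (1), (3), (4), (6), and

$$
\|X(t)\|_2\le Ce^{-\gamma t}\|X^0\|_2,\qquad t\ge0.
$$

We then say that the feedback *achieves the rate* $\gamma$.

Our main result is the following.

**Theorem 1.** *Assume (2), and fix $N\ge1$ and $\tau>0$. The road data that admit an $N$-shock steady state contain a nonempty open set.*

*(a) Suppose that $V+p$ is not constant. For all road data outside a Lebesgue-null set, every $N$-shock steady state and every $\gamma>0$, there is a feedback (6) with $J=\{N\}$ that achieves the rate $\gamma$.*

*(b) Suppose that $V+p\equiv w_e$. For an $N$-shock steady state, set*

$$
s_j=\frac{w^*(x_j)-w_e}{\tau\,\hat v(w^*(x_j))},\qquad j=1,\dots,N.
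$$

*Every rate can be achieved by a feedback (6) if and only if $w_0\ne w_e$, the $s_j$ are pairwise distinct, and $J=\{1,\dots,N\}$. If $p=c\rho^\theta$ with $c,\theta>0$, the first condition implies the second.*

The dimension of the controller and the constants $\delta,C$ depend on $\gamma$ and on the steady state. No uniformity in $N$ or $\gamma$ is claimed.

Theorem 1 rests on a criterion that applies to every steady state. To state it, define

$$
\mu(q,w)=\frac{f(\rho_+)-f(\rho_-)}{\rho_+-\rho_-},\qquad
\mu_j=\mu(q^*,w^*(\xi_j^*)),\qquad T(x)=\int_0^x\frac{dx'}{v^*(x')}.
$$

Put $T_j=T(x_j)$, $\hat v_j=\hat v(w^*(x_j))$ for $j\ge1$, and $\hat v_0=0$. For $s\in\mathbb C$, consider on each zone the linear system

$$
v\varphi'=s(\varphi-g),\qquad \tau v\psi'=f'(\rho)g-V(\rho)\varphi,\qquad
g=\frac{v\varphi-\psi}{\lambda}, \tag{7}
$$

with coefficients evaluated on the steady state. We define two entire functions of $s$, each as the value of $\mu_j\varphi+\tau s\psi$ at $\xi_j^*$:

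- $n_j(s)$ uses the solution in the free zone with $(\varphi,\psi)(x_{j-1})=(1,\hat v_{j-1})$;
- $d_j(s)$ uses the solution in the congested zone with $(\varphi,\psi)(x_j)=(1,\hat v_j)$.

Both are real for real $s$, and $n_j(0)=d_j(0)=\mu_j$. Finally, let

$$
P_j(s)=e^{-sT_j}\prod_{i\le j}n_i(s)\prod_{i>j}d_i(s),\qquad 0\le j\le N. \tag{8}
$$

A *fixed mode* is a common zero of $P_0$ and all $P_j$ with $j\in J$.

**Theorem 2.** *Assume (2), and fix an $N$-shock steady state, a set $J$ and $\gamma>0$. If no fixed mode lies in $\{\operatorname{Re}s\ge-\gamma\}$, some feedback (6) achieves the rate $\gamma$. If a fixed mode lies in $\{\operatorname{Re}s>-\gamma\}$, no feedback (6) does.*

The relaxation term cannot be dropped.

**Proposition 1.** *Remove the source terms from (1) and (5), let $N\ge3$, and allow arbitrary controls at $x=0$ and $x=L$. Arbitrarily close to any $N$-shock steady state there are initial states from which no piecewise $H^2$ solution with $N$ shocks, satisfying (3) at $x_1,\dots,x_{N-1}$, converges to that steady state.*

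## III. WELL-POSEDNESS OF THE SYSTEM

Within each zone, (1) is equivalent to

$$
v_t+\lambda v_x=(V-v)/\tau,\qquad w_t+vw_x=(V-v)/\tau. \tag{9}
$$

Map each zone affinely onto $y\in[0,1]$. Collect the deviations in a vector $U(t,y)\in\mathbb R^{4N}$, cell by cell from upstream to downstream. Within a cell, use the order: free $w$, free $v$, congested $w$, congested $v$. The rescaling replaces $\|X\|_k$ by an equivalent norm, for which we keep the same notation.

The congested $v$ enters at $y=1$, and all other components enter at $y=0$. Let $U_{\rm in}$ and $U_{\rm out}$ be the entering and leaving traces. The closed loop for $X=(U,\eta)$ becomes

$$
\begin{aligned}
&U_t+\Lambda(y,U,U_{\rm out},\eta)U_y=F(y,U,\eta),\\
&U_{\rm in}=G(U_{\rm out},\eta),\qquad \dot\eta=H(U_{\rm out},\eta).
\end{aligned} \tag{10}
$$

The traces enter $\Lambda$ through the shock speeds. All functions are smooth near the origin, $G$ and $H$ vanish there, and the following properties hold.

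**(S1)** $\Lambda$ is diagonal and $\Lambda_0(y)=\Lambda(y,0,0,0)$ is invertible. The two speeds belonging to one zone are distinct.

**(S2)** $F(y,0,\eta)=0$, and $M(y)=\partial_UF(y,0,0)$ couples only components of the same zone.

**(S3)** $G_i$ depends on $U_{\rm out}$ only through components of index less than $i$.

Property (S2) holds because the extended profiles are steady solutions. To check (S3), note that both entering traces of a free zone are determined by $\zeta$, or by the leaving $w$ of the preceding congested zone. By (4), the entering $w$ of a congested zone is determined by $\xi_j$ and the leaving $w$ of the free zone. By (3), its entering $v$ is determined by its own leaving $w$.

The linearization of (10) is

$$
U_t+\Lambda_0U_y=MU,\qquad U_{\rm in}=G_1U_{\rm out}+G_2\eta,\qquad
\dot\eta=H_1U_{\rm out}+H_2\eta. \tag{11}
$$

From now on $G_1,G_2,H_1,H_2$ denote these Jacobian matrices, so $G_1$ is strictly lower triangular. System (11) is a linear hyperbolic system coupled to an ODE at the boundary. It generates a strongly continuous semigroup $S(t)$ for the norm $\|\cdot\|_0$ [12, Appendix A]. Let $\mathcal A$ be its generator. Then $D(\mathcal A^2)$ consists of the $H^2$ data compatible with (11), and its graph norm is equivalent to $\|\cdot\|_2$.

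**Lemma 1.** *For every $\bar T>0$ there are $\delta(\bar T),C(\bar T)>0$ such that each compatible $X^0$ with $\|X^0\|_2\le\delta(\bar T)$ generates a unique solution of (10) with $U\in C([0,\bar T];H^2)$ and $U_{\rm out},\eta\in H^2(0,\bar T)$. For $0\le t\le\bar T$,*

$$
\|X(t)\|_2\le C(\bar T)\|X^0\|_2,\qquad
\|X(t)-S(t)X^0\|_0\le C(\bar T)\|X^0\|_2^2. \tag{12}
$$

*Proof.* Add forcing terms $e_1,e_2,e_3$ to the three relations in (11), and differentiate $\sum_i\varepsilon^i\int_0^1U_i^2\,dy+|\eta|^2$. For small $\varepsilon$, triangularity lets the leaving traces absorb the contribution of $G_1U_{\rm out}$. Gronwall's inequality gives

$$
\sup_t\|X\|_0+\|U_{\rm out}\|_{L^2_t}
\le C\big(\|X(0)\|_0+\|e_1\|_{L^1_tL^2_y}+\|(e_2,e_3)\|_{L^2_t}\big). \tag{13}
$$

The same proof applies to Lipschitz speeds close to $\Lambda_0$ and to bounded time-dependent coefficients, provided $G_1$ stays strictly lower triangular.

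We now use the usual iteration; compare [3] and [12, Appendix B]. Take $t_0$ smaller than every crossing time of $[0,1]$. Consider functions $\bar X$ on $[0,t_0]$ whose value and first time derivative at $t=0$ are those dictated by (10). Require the derivatives of $\bar U$ of order at most two in $L^\infty_tL^2_y$, and $\bar U_{\rm out},\bar\eta$ in $H^2_t$, to be bounded by a small number $R$.

Insert $\bar X$ in $\Lambda$ and $F$ only. The equations become scalar transport equations, whose leaving traces on $[0,t_0]$ do not depend on the entering ones. Thus we obtain successively $U_{\rm out}$, $\eta$, $U_{\rm in}$ and $U$. Compatibility ensures that $U$ is $H^2$ across the characteristics issuing from the corners.

Apply (13) to $X$, $X_t$ and $X_{tt}$, and recover the $y$-derivatives from the equation. The new iterate is bounded by $C(\|X^0\|_2+\sqrt{t_0}\,R)$. Applied to differences, (13) gives the Lipschitz constant $C\sqrt{t_0}$ in the norm on its left side. With $R=2C\|X^0\|_2$ and $t_0$ small, there is a unique fixed point. Continuity in $H^2$ follows from the transport equation for $U_{tt}$. Finitely many steps reach $\bar T$ and prove the first bound in (12).

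Finally, $X$ solves (11) with residuals bounded pointwise by $C\|X\|_2^2$. The second bound follows from (13). ∎

## IV. THE EXPONENTIAL STABILITY OF THE STEADY STATE IN $H^2$ NORM

This section proves Theorem 2. We first show that, for any feedback (6), the highest derivatives decay as fast as we wish, up to lower-order terms.

**Lemma 2.** *For every $\kappa>0$ there are $\delta,C>0$ such that any solution of (10) with $\|X\|_2\le\delta$ on $[0,t]$ satisfies*

$$
\|X(t)\|_2\le Ce^{-\kappa t}\|X(0)\|_2+C\sup_{0\le t'\le t}e^{-\kappa(t-t')}\|X(t')\|_0. \tag{14}
$$

*The constants do not depend on $t$. The same estimate holds for all solutions of (11) with data in $D(\mathcal A^2)$.*

*Proof.* For distinct components $i,k$ of the same zone, set

$$
\Gamma_{ik}=\frac{M_{ik}\Lambda_{0,k}}{\Lambda_{0,i}-\Lambda_{0,k}},
$$

and let all other entries of $\Gamma$ vanish. By (S1) and (S2), the matrix $M+\Gamma-\Lambda_0\Gamma\Lambda_0^{-1}$ equals the diagonal part $M_d$ of $M$. Define

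$$
Y=U_{tt}+\Gamma U_t,\qquad \ell=\|U\|_{C^1([0,1])}+|\eta|.
$$

By (10), $|U_t|+|\dot\eta|+|\ddot\eta|\le C\ell$ and

$$
U_{ty}=-\Lambda_0^{-1}U_{tt}+O(\ell+\delta|U_{tt}|).
$$

Differentiating (10) twice in time therefore gives

$$
\begin{aligned}
Y_t+\Lambda Y_y&=M_dY+O\big(\ell+\delta|Y|+\delta|Y_{\rm out}|\big),\\
Y_{\rm in}&=G_1Y_{\rm out}+O\big(\ell+\delta|Y_{\rm out}|\big).
\end{aligned} \tag{15}
$$

These are transport equations with Lipschitz speeds and with sources and traces in $L^2$, so the energy identity applies.

Introduce the Lyapunov functional

$$
\mathcal V=\sum_{i=1}^{4N}\varepsilon^i\int_0^1e^{-\beta y\operatorname{sgn}\Lambda_{0,i}}\,Y_i^2\,dy.
$$

In $\dot{\mathcal V}$, the $i$th integrand is multiplied by $-\beta|\Lambda_i|+\partial_y\Lambda_i+2M_{ii}$. We choose the constants in three steps.

1. Take $\beta$ so large that this factor is at most $-(2\kappa+3)$.
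2. Take $\varepsilon$ so small that half of the negative leaving terms absorbs the entering terms produced by $G_1$. This is possible by (S3).
3. Take $\delta$ so small that the terms of (15) containing $\delta$ are absorbed.

We obtain $\dot{\mathcal V}\le-(2\kappa+2)\mathcal V+C\ell^2$. The equation also gives $\mathcal V\le C\|X\|_2^2$ and $\|X\|_2^2\le C(\mathcal V+\ell^2)$. For every $\varepsilon'>0$, interpolation gives $\ell^2\le\varepsilon'\|X\|_2^2+C_{\varepsilon'}\|X\|_0^2$. Hence

$$
\|X\|_2^2\le C(\mathcal V+\|X\|_0^2),\qquad
\dot{\mathcal V}\le-(2\kappa+1)\mathcal V+C\|X\|_0^2.
$$

Integration proves (14). System (11) is a special case of (10), in which smallness is removed by scaling. ∎

**Lemma 3.** *If $\mathcal A$ has no eigenvalue with $\operatorname{Re}s\ge-\gamma$, the feedback achieves the rate $\gamma$. If it has an eigenvalue with $\operatorname{Re}s>-\gamma$, the feedback does not.*

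*Proof.* We use Hennion's theorem [18]. Let $\mathcal T$ be a bounded operator on a Banach space whose unit ball is totally bounded in a weaker norm $|\cdot|$. If $\|\mathcal T^kX\|\le r_k\|X\|+R_k|X|$ for all $k$, then the essential spectral radius of $\mathcal T$ is at most $\liminf r_k^{1/k}$.

By (14) and Rellich's theorem, this applies to $S(1)$ on $D(\mathcal A^2)$ with $r_k=Ce^{-\kappa k}$, for every $\kappa$. The semigroup on $D(\mathcal A^2)$ is similar to the original one. Its essential growth bound is therefore $-\infty$.

By [19, Corollary IV.2.11], the growth bound then equals the spectral bound, and the spectrum in any right half-plane consists of finitely many eigenvalues. Under the first hypothesis, there is thus $\gamma'>\gamma$ with $\|S(t)\|\le Ce^{-\gamma't}$. Combining (12) with (14) for $\kappa=\gamma'$ gives, for small data,

$$
\|X(\bar T)\|_2\le C_1e^{-\gamma'\bar T}\|X^0\|_2+C_2(\bar T)\|X^0\|_2^2,
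$$

where $C_1$ is independent of $\bar T$. Choose $\bar T$ large, and then the data small, so that the right side is at most $e^{-\gamma\bar T}\|X^0\|_2$. Iteration and Lemma 1 give global existence and decay.

Conversely, suppose that the rate $\gamma$ is achieved. Let $X^0$ be the real or imaginary part of an eigenvector. Then $\varepsilon X^0$ violates the nonlinear compatibility conditions by $O(\varepsilon^2)$. Correct first the value, and then the slope, of each component at its entering endpoint. Since $\Lambda$ is diagonal and invertible, this gives compatible data $\varepsilon X^0+O(\varepsilon^2)$ in $H^2$. Divide the decay estimate by $\varepsilon$, use (12), and let $\varepsilon\to0$. We get $\|S(t)X^0\|_0\le Ce^{-\gamma t}\|X^0\|_2$, so the eigenvalue has real part at most $-\gamma$. ∎

We next compute the eigenvalues. Put

$$
a(s)=\det(sI-A),\qquad b_j(s)=K\operatorname{adj}(sI-A)B_j.
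$$

**Lemma 4.** *The eigenvalues of $\mathcal A$ are exactly the zeros of*

$$
\chi=aP_0-\sum_{j\in J}b_jP_j. \tag{16}
$$

*Proof.* In the variable $x$, write the perturbations of a mode as

$$
\delta q=q^*e^{s(t-T(x))}\varphi(x),\qquad \delta w=e^{s(t-T(x))}\psi(x).
$$

Since $\delta q=\lambda\,\delta\rho+\rho\,\delta w$, we have $\delta\rho=\rho\, e^{s(t-T(x))}g$. Linearizing

$$
\rho_t+q_x=0,\qquad \rho w_t+qw_x=(f(\rho)-q)/\tau
$$

and using (5) gives (7).

By (3) and (6), $(\varphi,\psi)(x_j)=c_j(1,\hat v_j)$ for some numbers $c_j$, with $c_0=K\zeta/q^*$. Here $\zeta$ is the amplitude of the controller state. These numbers determine the mode in every zone.

By (5), the slope of $w^*$ jumps by $[f]/(\tau q^*)$ at a shock. The linearization of (4) is therefore

$$
[\delta q]=s[\rho^*]\,\delta\xi_j,\qquad
[\delta w]=-\frac{\mu_j[\rho^*]}{\tau q^*}\,\delta\xi_j.
$$

Suppose that $(s,\mu_j)\ne(0,0)$ for all $j$. These relations can then be solved for $\delta\xi_j$, uniquely, if and only if $\mu_j\varphi+\tau s\psi$ is continuous at $\xi_j^*$. Hence eigenvectors correspond to nonzero solutions $(\zeta,c_1,\dots,c_N)$ of

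$$
d_jc_j=n_jc_{j-1}\quad(1\le j\le N),\qquad
(sI-A)\zeta=q^*\sum_{j\in J}B_je^{-sT_j}c_j.
$$

Where $aP_0\ne0$, elimination shows that the determinant of this system is $\chi$. By continuity this holds for all $s$.

If $s=\mu_j=0$ for some $j$, a displacement of $\xi_j$ alone is an eigenvector. In that case $n_j(0)=d_j(0)=0$, so $\chi(0)=0$ as well. ∎

**Lemma 5.** *As $|s|\to\infty$ in $\{\operatorname{Re}s\ge-\gamma\}$, we have $n_j(s)=O(|s|)$ and $d_j(s)=D_js+O(1)$, with $D_j>0$.*

*Proof.* Replace $\varphi$ by the speed perturbation

$$
\nu=v(\varphi-g)=v(\psi-\rho p'\varphi)/\lambda.
$$

This change is invertible and independent of $s$. By (9), system (7) takes the form

$$
\nu'=-s\vartheta\nu+m_{11}\nu+m_{12}\psi,\qquad
\psi'=m_{21}\nu+m_{22}\psi,
$$

where $\vartheta=1/\lambda-1/v$ and the $m_{ik}(x)$ are smooth and independent of $s$.

We have $\vartheta>0$ in free zones, where we integrate forward, and $\vartheta<0$ in congested zones, where we integrate backward. In both cases the factor $\exp(-s\int_{x'}^x\vartheta)$ is bounded on the half-plane. Gronwall's inequality bounds $\nu$, $\psi$ and $\varphi$ uniformly, which proves the claim for $n_j$.

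The two equations also give

$$
\Big(\psi+\frac{m_{21}\nu}{s\vartheta}\Big)'=m_{22}\psi+O(|s|^{-1}).
$$

In the congested zone it follows that

$$
\psi(\xi_j^*)=\hat v_j\exp\Big(-\int_{\xi_j^*}^{x_j}m_{22}\,dx\Big)+O(|s|^{-1}).
$$

This proves the claim for $d_j$. ∎

*Proof of Theorem 2.* A fixed mode is a zero of (16) for every controller. The second assertion thus follows from Lemmas 3 and 4.

For the first, let $\mathbb H=\{\operatorname{Re}s\ge-\gamma\}$ and $\sigma(s)=s+2\gamma$. By Lemma 5, after dividing all $P_j$ by one positive constant, we have $P_0/\sigma^N\to1$ at infinity in $\mathbb H$, and each $P_j/\sigma^N$ is bounded on $\mathbb H$. In particular, $P_0$ has finitely many zeros in $\mathbb H$. Let $r$ be their number, with multiplicity. If $r=0$, no feedback is needed, so assume $r\ge1$.

None of these zeros is a fixed mode. By avoiding finitely many proper subspaces, we can choose real numbers $k_j$ such that $Z=\sum_{j\in J}k_jP_j$ vanishes at none of them. Hermite interpolation then gives a real polynomial $b$ of degree less than $r$ such that

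$$
\Phi=\frac{\sigma^{N+r}+bZ}{\sigma^rP_0} \tag{17}
$$

has no pole in $\mathbb H$. Moreover, $\Phi\to1$ at infinity in $\mathbb H$.

The map $\omega=s/\sigma(s)$ sends $\mathbb H\cup\{\infty\}$ onto the closed unit disc, with $\infty\mapsto1$. As a function of $\omega$, $\Phi$ is holomorphic in the disc and continuous on its closure. The Fejér means of its Taylor series therefore converge uniformly. Dividing them by their values at $\omega=1$, we obtain real polynomials $\Phi_m$ in $\omega$, of degree at most $m$, with $\Phi_m(1)=1$ and $\Phi_m\to\Phi$ uniformly. Set

$$
a=\sigma^{r+m}\,\Phi_m(s/\sigma),\qquad b_j=k_j\sigma^mb. \tag{18}
$$

Then $a$ is monic of degree $r+m$ and $\deg b_j<\deg a$. The observer canonical form realizes these polynomials by real matrices $A,B_j,K$. From (16)–(18),

$$
\chi=\sigma^{N+r+m}\Big(1+(\Phi_m-\Phi)\frac{P_0}{\sigma^N}\Big).
$$

For large $m$ this has no zero in $\mathbb H$. Lemmas 3 and 4 complete the proof. ∎

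**Remark 1 (Open-loop instability).** With constant inflow, the eigenvalues are the zeros of $d_1\cdots d_N$. We have $d_j(0)=\mu_j$ and $d_j(s)\to+\infty$ as $s\to+\infty$. Hence every shock across which $\rho V(\rho)$ decreases contributes a positive eigenvalue.

## V. EXISTENCE OF THE STABILIZING FEEDBACK

It remains to decide when fixed modes occur. We parametrize the steady states by

$$
(q^*,w_0,\xi_1^*,x_1,\dots,\xi_N^*,x_N),
$$

and let the last relation in (5) define the $\alpha_j$. The admissible parameters form an open set $\mathcal P\subset\mathbb R^{2N+2}$. It is nonempty, because the profile stays in $\Omega$ on a sufficiently short road.

The idea is to vary the length of one zone. A common zero of $n_i$ and $d_j$ can persist only if a certain identity holds along that whole zone. The next lemma will exclude these identities.

Define analytic functions on $\Omega$ by $\Sigma=-\mu/\hat v$ and

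$$
\begin{aligned}
\mathfrak a_+&=\frac{f'(\rho)(v-\hat v)}{\lambda}-V-\hat v'(w)(V-v),&
\mathfrak b_+&=\frac{\hat v\,(\rho p'-\hat v)}{\lambda},\\
\mathfrak a_-&=(V-v)\,\partial_w\mu+\frac{\mu\,(f'(\rho)-\mu)}{\lambda},&
\mathfrak b_-&=\frac{v\,(f'(\rho)-\mu)}{\lambda}+\mu-V.
\end{aligned}
$$

The subscript indicates that $\rho$, $v$, $\lambda$ and $V$ are evaluated on the branch $\rho_\pm$.

**Lemma 6.** *The function $\mu$ is nonzero almost everywhere in $\Omega$. If $V+p$ is not constant, there is a closed null set $\mathcal N\subset\Omega$ outside which, for both signs,*

$$
\mu\ne0,\qquad V\ne v,\qquad
\big(\mathfrak a_\pm+\Sigma\mathfrak b_\pm,\ \partial_w\mathfrak a_\pm+\Sigma\,\partial_w\mathfrak b_\pm\big)\ne(0,0). \tag{19}
$$

*Proof.* A nonzero analytic function on the connected set $\Omega$ has a null zero set. It therefore suffices to exclude identical vanishing.

As $q\to0$ with $w$ fixed, $\rho_-\to0$ and $\rho_+\to p^{-1}(w)$. Hence

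$$
\Sigma(q,w)\to-V(p^{-1}(w))/\hat v(w).
$$

This limit tends to $-\infty$ as $w\to0$, so it is not constant in $w$. Consequently $\partial_w\Sigma\not\equiv0$, and in particular $\mu\not\equiv0$. Also $V(\rho)-v\not\equiv0$, because $(\rho,v)$ are local coordinates on either branch.

Suppose that both entries of the pair in (19) vanish identically. Differentiating the first in $w$ and subtracting the second gives $\mathfrak b_\pm\,\partial_w\Sigma\equiv0$. Therefore $\mathfrak b_\pm\equiv0$, and then $\mathfrak a_\pm\equiv0$.

For the plus sign, fix $w$ and vary $q$. The identity $\mathfrak b_+\equiv0$ makes $\rho p'(\rho)$ constant on an interval, hence on $(0,\infty)$. Then $p$ is logarithmic, contrary to $p(0)=0$.

For the minus sign, the relations $f'=V+\rho V'$ and $\lambda=v-\rho p'$ give

$$
\lambda\mathfrak b_-=\rho\big(vV'-(\mu-V)p'\big).
$$

Every pair $0<\rho_-<\rho_+$ arises from a point of $\Omega$, namely the one with $w=[\rho p]/[\rho]$ and $q=\rho_-\rho_+[p]/[\rho]$. On the free branch,

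$$
v=\rho_+[p]/[\rho],\qquad \mu-V=\rho_+[V]/[\rho].
$$

Thus $\mathfrak b_-\equiv0$ means that

$$
V(\rho_+)-V(\rho_-)=\frac{V'(\rho_-)}{p'(\rho_-)}\big(p(\rho_+)-p(\rho_-)\big)
$$

for all such pairs. It follows that $V=V(0)-cp$ for a constant $c>0$. In that case

$$
\mu=V(0)-cw,\qquad f'-\mu=c\lambda,\qquad \mathfrak a_-=c(1-c)v.
$$

So $\mathfrak a_-\equiv0$ forces $c=1$, which means that $V+p$ is constant. ∎

*Proof of Theorem 1.* At each node $x_j$ or $\xi_j^*$, the map from $\mathcal P$ to the value of $(q^*,w^*)$ is a submersion. Indeed, $w^*$ is obtained from $w_0$ by composing scalar flows, so $\partial w^*/\partial w_0>0$. Preimages of null subsets of $\Omega$ under these maps are therefore null.

In particular, there are parameters for which all $\mu_j\ne0$. The number $\alpha_j$ does not depend on $\xi_i^*$ for $i>j$, and by (5), $\partial\alpha_j/\partial\xi_j^*$ is a nonzero multiple of $\mu_j$. At such parameters, the map from $\mathcal P$ to the road data is a local diffeomorphism. This proves the opening assertion.

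*(a)* Discard the null set of parameters for which $(q^*,w^*)\in\mathcal N$ at some node. For the remaining ones, $n_i(0)\ne0$ and $d_j(0)\ne0$, so each of these functions has at most countably many zeros.

Fix $i$ and $j$. The set of parameters for which $n_i$ and $d_j$ have a common zero is a countable union of compact sets, hence measurable. We show that it is null.

*Case $i\le j$.* Vary $x_j$ and fix all other parameters. The function $n_i$ does not change. Let $s$ be one of its zeros.

Continue the congested profile from $\xi_j^*$ over its maximal interval. Along it, solve (7) with $(\varphi,\psi)(\xi_j^*)=(\tau s,-\mu_j)\ne(0,0)$. Then $d_j(s)=0$ exactly when $x_j$ is a zero of the analytic function

$$
h(x)=\psi(x)-\hat v(w^*(x))\varphi(x).
$$

Suppose that $h\equiv0$. Then $\varphi$ never vanishes, and evaluation at $\xi_j^*$ gives $\tau s=\Sigma(q^*,w^*(\xi_j^*))$. Substituting $\psi=\hat v\varphi$ in (7), and using $\tau v\,dw^*/dx=V-v$, we find

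$$
0=\tau vh'=(\mathfrak a_++\tau s\,\mathfrak b_+)\varphi
$$

along the profile. At $\xi_j^*$ we have $dw^*/dx\ne0$. Hence both $\mathfrak a_++\tau s\,\mathfrak b_+$ and its $w$-derivative vanish there, which contradicts (19).

Thus $h$ has isolated zeros. Taking the union over the zeros $s$ of $n_i$, only countably many values of $x_j$ produce a common zero.

*Case $i>j$.* Vary $\xi_i^*$ and fix all other parameters. The function $d_j$ does not change. Let $s$ be one of its zeros.

Continue the free profile from $x_{i-1}$ over its maximal interval, and solve (7) with data $(1,\hat v_{i-1})$. Then $n_i(s)$ is the value at $\xi_i^*$ of the analytic function

$$
h(x)=\mu(q^*,w^*(x))\varphi(x)+\tau s\psi(x).
$$

Suppose that $h\equiv0$. Since $i\ge2$, evaluation at $x_{i-1}$ gives $\tau s=\Sigma(q^*,w^*(x_{i-1}))$. Substituting $\tau s\psi=-\mu\varphi$ in (7) yields

$$
0=\tau vh'=(\mathfrak a_-+\tau s\,\mathfrak b_-)\varphi.
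$$

As before, this contradicts (19), now at $x_{i-1}$. So only countably many values of $\xi_i^*$ produce a common zero.

By Fubini's theorem, for almost every parameter no $n_i$ shares a zero with any $d_j$. By (8), $P_0$ and $P_N$ then have no common zero in $\mathbb C$. Theorem 2 gives every rate with $J=\{N\}$.

Finally, the map from $\mathcal P$ to the road data is smooth between spaces of equal dimension. It sends the exceptional parameters to a null set. For road data outside that set, no steady state is exceptional. This proves (a).

*(b)* Here $f=q+\rho(w_e-w)$, and along the steady state

$$
\mu=w_e-w^*(x)=(w_e-w_0)e^{-T(x)/\tau},\qquad f'=\lambda+\mu,\qquad V=v+\mu.
$$

Substitution in (7) gives

$$
\tau v\,(\mu\varphi+\tau s\psi)'=-(\mu\varphi+\tau s\psi).
$$

Thus $e^{T(x)/\tau}(\mu\varphi+\tau s\psi)$ is constant in each zone. It follows that $d_j$ is a positive multiple of $s-s_j$, and that the product of the ratios $n_i/d_i$ telescopes. Up to a common positive factor,

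$$
P_0=\prod_{i=1}^N(s-s_i),\qquad
P_j=-s_je^{-sT_j}\prod_{i\ne j}(s-s_i)\quad(j\ge1). \tag{20}
$$

If $w_0=w_e$, all $s_j$ vanish and $0$ is a fixed mode. Otherwise all $s_j$ are nonzero. Then $s_j$ fails to be a fixed mode exactly when it is a simple zero of $P_0$ and $j\in J$. Theorem 2 gives the stated equivalence.

For $p=c\rho^\theta$ we have $\hat v=\theta w/(1+\theta)$, so

$$
s_j=\frac{1+\theta}{\theta\tau}\Big(1-\frac{w_e}{w^*(x_j)}\Big).
$$

These numbers are distinct when $w_0\ne w_e$, because $w^*$ is then strictly monotone. ∎

*Proof of Proposition 1.* Without relaxation, $w^*$ is constant, so $\alpha_1=\alpha_2$. Since $w_t+vw_x=0$, every solution satisfies

$$
\partial_t\frac{\rho}{Q(w)}+\partial_x\frac{q}{Q(w)}=0.
$$

By (4), this also holds across the shocks. Using (3), we obtain

$$
\frac{d}{dt}\int_{x_1}^{x_2}\frac{\rho}{Q(w)}\,dx=\alpha_1-\alpha_2=0.
$$

Displace the second shock of the steady state by any small amount. This changes the integral, and no control at $0$ or $L$ can restore it. ∎

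## VI. AN EXAMPLE WITH EXPLICIT GAINS

Under the three conditions of Theorem 1(b), the interpolation in (17) has a closed form. Set

$$
k_j=\frac{(s_j+2\gamma)^{N+1}e^{s_jT_j}}{s_j\prod_{i\ne j}(s_j-s_i)}. \tag{21}
$$

By (20), $\sigma^{N+1}+\sum_jk_jP_j$ vanishes at every $s_j$. We may therefore use (17) and (18) with $r=1$ and $b=1$. The controller passes the single signal $\sum_jk_j(q(t,x_j)-q^*)$ through the filter $1/(\sigma\Phi_m)$, with $m$ large.

For a concrete road, take

$$
p=v_f\rho/\rho_m,\quad V=v_f-p,\quad v_f=25\ \text{m/s},\quad
\rho_m=180\ \text{veh/km},\quad \tau=60\ \text{s}.
$$

Let $q^*=1$ veh/s and $w_0=33$ m/s, and consider three cells of $500$ m each.

For $w>25$ m/s, the free speed exceeds $50/3$ m/s and the congested speed is below $25/3$ m/s. As a shock moves across its cell, the travel time through that cell therefore takes every value between $30$ s and $60$ s. Place the shocks so that each travel time equals $\tau\ln2\approx41.6$ s. This gives the following steady state.

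| $j$ | $w^*(x_j)$ (m/s) | $\alpha_j$ | $s_j$ (s$^{-1}$) |
|---|---|---|---|
| 1 | 29 | 0.661 | $4.60\times10^{-3}$ |
| 2 | 27 | 0.762 | $2.47\times10^{-3}$ |
| 3 | 26 | 0.822 | $1.28\times10^{-3}$ |

The open loop has three unstable eigenvalues. One ramp meter, with the gains (21), locally stabilizes all three shocks at any chosen rate.

Formula (21) also shows the price of using one actuator. The gains grow with $\gamma$, and they blow up when two of the $s_j$ approach each other.

## VII. CONCLUSIONS

For the ARZ model with relaxation, under assumption (2), the number of actuators and sensors needed for local stabilization need not grow with the number of shocks. When $V+p$ is not constant, the inflow and the outflow suffice to obtain every decay rate on almost every road with active point bottlenecks. When $V+p$ is constant, controllers of the form (6) need one detector per bottleneck to do so. Without relaxation, a queue between two active, uncontrolled bottlenecks carries a conserved quantity and cannot be stabilized from the ends of the road.

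These results concern small piecewise $H^2$ perturbations, and we have not estimated the basin of attraction. Its dependence on $N$, perturbations that contain further shocks, and smooth bottlenecks with sonic points remain to be studied.
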